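# Global Error Bounds for Row Sufficient and Copositive Star Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global error bound of Mangasarian and Ren for the monotone linear complementarity problem is strengthened and extended to every feasible problem with a row sufficient matrix. Their gap term is replaced by a residual computed with $O(\log n)$ linear feasibility tests, which gives a two-sided bound with an explicit constant depending on the matrix alone. Among $P_0$-matrices, such a bound for all feasible data characterizes row sufficiency. For solvable problems we also determine exactly when the original residual is a global error bound, and we prove a bound by a closed-form residual for sufficient and copositive star matrices.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for an $x\in\mathbb R^n$ with

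$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

A point satisfying the two inequalities is *feasible*, and $\bar X$ is the set of solutions. The two standard residuals are

$$r(x):=\|\min\{x,Mx+q\}\|,\qquad s(x):=\|(-Mx-q,\,-x,\,x^T(Mx+q))_+\|.$$

Mangasarian and Ren [MaR93], building on [MaSh86], proved that if $M$ is positive semidefinite and $\bar X\neq\emptyset$, then

$$\operatorname{dist}(x,\bar X)\le\tau\,(r(x)+s(x))\qquad\text{for all }x\in\mathbb R^n \tag{2}$$

and some $\tau=\tau(M,q)$. Besides requiring monotonicity, this bound has two weaknesses. The constant cannot be made independent of $q$ (take $n=1$, $M=0$, $x=1$, $q\downarrow0$). The residual can also exceed the distance by an arbitrary factor (take $M=1$, $q=0$, $x\to\infty$).

Our main result, Theorem 2.1, removes both weaknesses and replaces monotonicity by row sufficiency. In place of $s(x)$ we use the least number $\rho(x)=\theta\ge0$ for which the following linear system in $y$ is consistent:

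$$y\ge0,\quad My+q\ge0,\quad (My+q)_i=0\ \text{ if }x_i>\theta,\quad y_i=0\ \text{ if }(Mx+q)_i>\theta. \tag{3}$$

Let $D(x)$ be the distance from $(x,Mx+q)$ to the set of solution pairs $(\bar x,M\bar x+q)$. For every row sufficient $M$, every $q$ for which (1) is feasible, and every $x$, we prove in the $\infty$-norm that

$$\max\{r(x),\rho(x)\}\le D(x)\le\chi(M)\max\{r(x),\rho(x)\}.$$

The constant $\chi(M)$ is explicit, and it is best possible for the matrix of any linear program. The price is that $\rho$ is evaluated by linear feasibility tests and not by a formula.

Some change of residual is unavoidable. We show that, unless $M$ is positive semidefinite, $r+s$ is a global error bound only when $r$ alone is one (Theorem 3.2). On the other hand, measuring complementarity componentwise gives a closed-form global bound for all solvable problems with sufficient or copositive star matrices (Theorem 3.3). Table 1 collects the results.

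We use the following notation. All norms are $\infty$-norms, and $e^j$ is the $j$th unit vector. For $i\le n$, the indices $i$ and $n+i$ form a *pair*, and $j'$ is the other member of the pair containing $j$. For $g\in\mathbb R^{2n}$, the vector $g'$ has components $(g')_j=g_{j'}$. We say that $g$ *conforms* to $h$ if $g_jh_j>0$ whenever $g_j\ne0$. Put $z(x):=(x,Mx+q)$, $A:=[-M\ \ I]$ and

$$W:=\ker A=\{(x,Mx)\mid x\in\mathbb R^n\},\qquad Z:=\{z\mid Az=q\},\qquad F:=\{z\in Z\mid z\ge0\},$$

$$C:=\{z\ge0\mid z_jz_{j'}=0\text{ for all }j\},\qquad \bar Z:=Z\cap C.$$

Then $W^\perp=\{(-M^Ty,y)\mid y\in\mathbb R^n\}$ and $D(x)=\operatorname{dist}(z(x),\bar Z)$. Clearly

$$\operatorname{dist}(x,\bar X)\le D(x)\le\max\{1,\|M\|\}\operatorname{dist}(x,\bar X).$$

## 2 A Two-Sided Global Error Bound for the Row Sufficient LCP

We first fix the terminology.

**Definition 2.1** *Let $\bar X\ne\emptyset$. A **residual** is a function $e\ge0$ that vanishes on $\bar X$. It is a **global error bound** if $D(x)\le\tau e(x)$ for some $\tau$ and all $x$. It is a **local error bound** if this holds whenever $e(x)\le\epsilon$, for some $\epsilon>0$.*

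The residual $r$ is a local error bound for every solvable LCP ([Rob81], [LuT92]). It is a global one for $P$-matrices, with explicit constants ([MaPa90], [ChX06]). It is also global for $R_0$-matrices [MaR93], that is, matrices for which LCP$(M,0)$ has only the zero solution. Luo and Tseng [LuT97] proved that $r$ is global for all solvable problems with matrix $M$ only if $M\in R_0$. They also characterized when it is global for a given $q$, and when its constant is independent of $q$. Criteria for general piecewise affine residuals appear in [Gow96] and [Dol22]. Global bounds for monotone affine variational inequalities and extended LCPs appear in [FeM93] and [ZhX00], the former using an auxiliary convex program.

We work with the following class from [CPV89]. Its members need be neither monotone nor in $R_0$, and their solution sets can be unbounded and nonconvex.

**Definition 2.2** *$M$ is **row sufficient** if $y_i(M^Ty)_i\le0$ for all $i$ implies $y_i(M^Ty)_i=0$ for all $i$. It is **sufficient** if both $M$ and $M^T$ are row sufficient.*

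Positive semidefinite matrices and $P$-matrices are sufficient. We need two standard facts ([CoPS92], Sections 3.3 and 3.4).

- **(A)** $M$ is a $P_0$-matrix, that is, its principal minors are nonnegative, if and only if each $x\ne0$ has an index $i$ with $x_i\ne0$ and $x_i(Mx)_i\ge0$. Applying this to $M^T$ shows that row sufficient matrices are $P_0$-matrices.
- **(B)** If $x_i(Hx)_i\le0$ for all $i$ implies $x=0$, then LCP$(H,b)$ is solvable for every $b$.

**Definition 2.3** *For $F\neq\emptyset$ let*

$$\rho(x):=\min\{\theta\ge0\mid\text{some }u\in F\text{ has }u_{j'}=0\text{ for all }j\text{ with }z_j(x)>\theta\}.$$

*Let*

$$\chi(M):=\max\Big\{1,\ \max_B\|A_B^{-1}A_N\|\Big\},$$

*where $B$ ranges over the index sets of $n$ linearly independent columns of $A$, and $N$ is the complement of $B$.*

The first formula restates (3). The minimum is attained at $0$ or at a positive component of $z(x)$, so bisection finds it with at most $\lceil\log_2(2n+1)\rceil$ linear feasibility tests.

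Two lemmas prepare the main theorem. The first is a sign-invariant relative of the condition of Eaves studied for sufficient and row sufficient matrices in [ACV06] and [ACV09].

**Lemma 2.1** *Let $M$ be row sufficient, and let $0\ne g\in W$ satisfy $g_jg_{j'}\le0$ for all $j$. Then some nonzero $p\in W^\perp$ conforms to $g'$.*

**Proof.** Let $S:=\{j\mid g_j=0,\ g_{j'}\ne0\}$ and $\beta:=\{i\le n\mid g_i=g_{i'}=0\}$. Suppose that $\eta$ solves

$$\eta\in W,\qquad g_{j'}\eta_j<0\quad(j\in S),\qquad \eta_i+\eta_{i'}=0\quad(i\in\beta). \tag{4}$$

For small $\epsilon>0$ put $f:=g+\epsilon\eta\in W$. On each pair where $g$ does not vanish we have $f_if_{i'}<0$, and there is at least one such pair. For $i\in\beta$ we have $f_{i'}=-f_i$. Thus $f=(x,Mx)$ with $x\ne0$ and $x_i(Mx)_i<0$ whenever $x_i\ne0$. This contradicts (A).

So (4) is inconsistent. In particular $S\ne\emptyset$, since otherwise $\eta=0$ solves it. By Motzkin's theorem of the alternative, there are $\lambda_j\ge0$, not all zero, and real $b_i$ such that

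$$p:=\sum_{j\in S}\lambda_jg_{j'}e^j+\sum_{i\in\beta}b_i(e^i+e^{i'})\in W^\perp.$$

Write $p=(-M^Ty,y)$. Since $S$ contains no pair, the product $y_i(M^Ty)_i=-p_ip_{i'}$ equals $-b_i^2$ for $i\in\beta$ and is zero otherwise. Row sufficiency gives $b_i=0$ for all $i\in\beta$. Hence $p$ is nonzero and conforms to $g'$. **Q.E.D.**

The second lemma is the sign-conformity argument behind the proximity theorems of linear programming ([CGST86], [DNV20]). Our $\chi(M)$ is an $\infty$-norm analogue of the Dikin–Stewart–Todd condition number discussed in [DNV20].

**Lemma 2.2** *Suppose that no nonzero vector of $W$ conforms to $h$, and that $h-\delta\in W$. Then $\|h-\delta\|\le\chi(M)\|\delta\|$.*

**Proof.** The polyhedron $Q:=\{f\mid Af=A\delta,\ f\text{ conforms to }h\}$ contains $h$ and has recession cone $\{0\}$. So $h$ is a convex combination of vertices of $Q$, and it suffices to bound $\|f-\delta\|$ at a vertex $f$. The columns of $A$ in the support of $f$ are independent. Extend them to a basis $B$. Then $f_N=0$, so

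$$(f-\delta)_N=-\delta_N,\qquad (f-\delta)_B=A_B^{-1}A_N\delta_N.$$

Hence $\|f-\delta\|\le\chi(M)\|\delta\|$. **Q.E.D.**

**Theorem 2.1** *Let $M$ be row sufficient and let LCP$(M,q)$ be feasible. Then $\bar X\ne\emptyset$, and for every $x\in\mathbb R^n$*

$$\max\{r(x),\rho(x)\}\le D(x)\le\chi(M)\max\{r(x),\rho(x)\}. \tag{5}$$

*The left inequality holds for every solvable LCP.*

Solvability is known [CPV89], although the proof below does not assume it.

**Proof.** Write $z:=z(x)$ and $\chi:=\chi(M)$.

For the left inequality, take any $\bar z\in\bar Z$. Since $\min\{\bar z_j,\bar z_{j'}\}=0$ for all $j$, we have $r(x)\le\|z-\bar z\|$. If $z_j>\|z-\bar z\|$, then $\bar z_j>0$ and so $\bar z_{j'}=0$. Taking $u=\bar z$ gives $\rho(x)\le\|z-\bar z\|$.

We prove solvability and the right inequality in four steps.

*Step 1: Rounding.* Let $\theta:=\max\{r(x),\rho(x)\}$. Put $a_j:=z_j$ if $z_j>\theta$ and $a_j:=0$ otherwise, and let $\delta:=z-a$. Because $r(x)\le\theta$, every component of $z$ is at least $-\theta$, and at most one component of each pair exceeds $\theta$. Hence $a\in C$ and $\|\delta\|\le\theta$. Because $\rho(x)\le\theta$, there is a $u\in F$ with

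$$u_j=0\quad\text{whenever}\quad a_{j'}>0. \tag{6}$$

*Step 2: Regularization.* We claim that for each $\epsilon>0$ there is a $\zeta$ with

$$\zeta\in C,\qquad \zeta-\epsilon(\zeta-a)'\in Z. \tag{7}$$

Write $\zeta=(\xi,\omega)$ and $a=(a^1,a^2)$. The second condition reads

$$(I+\epsilon M)\omega=(M+\epsilon I)\xi+q+\epsilon(Ma^2-a^1).$$

By (A), $I+\epsilon M$ is nonsingular. So (7) is an LCP with matrix $H:=(I+\epsilon M)^{-1}(M+\epsilon I)$.

To apply (B), suppose that $\omega=H\xi$ and $\xi_i\omega_i\le0$ for all $i$. The vector $y:=\xi-\epsilon\omega$ satisfies $My=\omega-\epsilon\xi$, and therefore

$$y_i(My)_i=(1+\epsilon^2)\xi_i\omega_i-\epsilon(\xi_i^2+\omega_i^2).$$

This is negative whenever $(\xi_i,\omega_i)\ne0$, and in particular whenever $y_i\ne0$. By (A) we get $y=0$, and then $\xi=0$. The claim follows from (B).

*Step 3: No nonzero vector of $W$ conforms to $h:=\zeta-a$.* Since $\zeta,a\in C$,

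$$h_jh_{j'}=-\zeta_ja_{j'}-a_j\zeta_{j'}\le0\qquad\text{for all }j.$$

A nonzero $g\in W$ conforming to $h$ would therefore satisfy the hypothesis of Lemma 2.1. We would obtain a nonzero $p\in W^\perp$ that conforms to $g'$, and hence to $h'$. Then $p^Th'>0$. Moreover:

- If $p_j>0$, then $h_{j'}>0$, so $\zeta_{j'}>0$ and $\zeta_j=0$. Since $\zeta\geq0$, this gives $p^T\zeta\le0$.
- If $p_j<0$, then $h_{j'}<0$, so $a_{j'}>0$ and $u_j=0$ by (6). Since $u\geq0$, this gives $p^Tu\ge0$.

Thus $p^T(\zeta-\epsilon h')<0\le p^Tu$. This is impossible, because $\zeta-\epsilon h'$ and $u$ both lie in $Z$ and $p\in W^\perp$.

*Step 4: Passage to the limit.* By (7), $h-(\delta+\epsilon h')=(\zeta-\epsilon h')-z\in W$. Lemma 2.2, with $\delta+\epsilon h'$ in place of $\delta$, gives

$$\|\zeta-z\|=\|h-\delta\|\le\chi(\theta+\epsilon\|h\|)+\epsilon\|h\|\le\chi\theta+2\chi\epsilon\|h\|. \tag{8}$$

Hence $\|h\|\le2\chi\theta+2\chi\epsilon\|h\|$, and so $\|h\|\le4\chi\theta$ for $\epsilon\le1/(4\chi)$. As $\epsilon\downarrow0$, the points $\zeta$ therefore have an accumulation point $\bar z$. By (7) it lies in $C\cap Z$, and by (8) it satisfies $\|\bar z-z\|\le\chi\theta$. **Q.E.D.**

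At feasible points, the original residuals can be kept.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, let $\mu>0$ be a lower bound on the positive components of the vertices of $F$. Then every feasible $x$ satisfies*

$$D(x)\le\chi(M)\max\{r(x),\,2s(x)/\mu\}.$$

*If $M$ and $q$ are integral and $\Delta\ge1$ bounds the absolute values of all minors of $M$, then $\chi(M)\le n\Delta$ and one may take $\mu=1/\Delta$.*

**Proof.** The point $z:=z(x)$ is a convex combination of vertices of $F$ plus a nonnegative vector. Since $z'\ge0$ and $z^Tz'=2s(x)$, some vertex $u$ has $u^Tz'\le2s(x)$. If $z_j>2s(x)/\mu$, this forces $u_{j'}<\mu$, that is, $u_{j'}=0$. So $\rho(x)\le2s(x)/\mu$, and (5) applies. The last assertion follows from Cramer's rule. **Q.E.D.**

**Remark 2.1** The constant in (5) cannot be reduced for any matrix

$$M=\begin{bmatrix}0&-G^T\\G&0\end{bmatrix}$$

of a linear program. To see this, let $B$ be a basis containing one index from each pair. Choose $z_N\in\{-1,1\}^n$ with $\|A_B^{-1}A_Nz_N\|=\|A_B^{-1}A_N\|$, set every component of $z_B$ equal to a large $\lambda$, and put $q:=Az$. Then $z=z(x)$ for some $x$, and

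$$\bar z_N=0,\qquad \bar z_B=z_B+A_B^{-1}A_Nz_N$$

defines a point of $\bar Z$. Any point of $\bar Z$ at distance less than $\lambda$ from $z$ is positive on $B$, so it vanishes on $N$ and equals $\bar z$. Hence $\max\{r(x),\rho(x)\}=1$ and $D(x)=\max\{1,\|A_B^{-1}A_N\|\}$.

It remains to see that such a basis attains the maximum in $\chi(M)$. For this $M$, a general basis is given by a pivot block in $G$ and a pivot block in $-G^T$, and $A_B^{-1}A_N$ is the direct sum of the two resulting tableaux. Keep the pivot block whose tableau has the larger norm, and use the transposed block in the other matrix. The new basis has one index from each pair, and the norm has not decreased.

Within the class $P_0$, the hypothesis of Theorem 2.1 is also necessary. The first half of the next proof is a version of the $2\times2$ test of Cottle and Guu [CoG92].

**Theorem 2.2** *A $P_0$-matrix $M$ is row sufficient if and only if there is a $\tau$ such that every feasible LCP$(M,q)$ is solvable and satisfies $D(x)\le\tau(r(x)+\rho(x))$ for all $x$.*

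**Proof.** Theorem 2.1 gives one direction. For the other, suppose that $M\in P_0$ is not row sufficient.

A principal pivot on a nonsingular block $M_{\alpha\alpha}$ exchanges the coordinates $i$ and $i'$ for $i\in\alpha$. It preserves the class $P_0$ ([CoPS92], Section 4.1) and leaves $r$, $\rho$ and $D$ unchanged as functions of $z$. The same exchange acts on $p=(-M^Ty,y)\in W^\perp$ and preserves the products $y_i(M^Ty)_i$. We may therefore replace $M$ by any of its principal pivotal transforms.

Choose the transform, again called $M$, and a vector $y$ so that the products $y_i(M^Ty)_i$ are all nonpositive and not all zero, and so that the support $\sigma$ of $y$ has as few elements as possible. By (A), applied to $M^T$, some $i\in\sigma$ has $(M^Ty)_i=0$. Minimality now gives three facts.

- $M_{ii}=0$, since otherwise a pivot on $\{i\}$ reduces the support.
- $M_{ik}\ne0$ for some $k\in\sigma$, since otherwise $y_i$ can be set to zero without changing any product.
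- $M_{ki}=0$, since otherwise a pivot on $\{i,k\}$ reduces the support.

For $\lambda>1$ let $x:=\lambda e^i+e^k$. Choose $q$ so that $w:=Mx+q$ has $w_i=0$, $w_k=1$ and $w_l=\lambda$ for $l\ne i,k$. Then $x$ is feasible and $r(x)=1$. Taking $u=z(x)$ shows that $\rho(x)\le1$.

Suppose that $(\bar x,\bar w)\in\bar Z$ is at distance less than $\lambda$ from $(x,w)$. Complementarity gives $\bar w_i=0$ and $\bar x_l=0$ for $l\ne i,k$. Row $i$ of $\bar w-w=M(\bar x-x)$ then gives $\bar x_k=1$, and row $k$ gives $\bar w_k=1$. This contradicts complementarity. So either $\bar X=\emptyset$ or $D(x)\ge\lambda$. Since $\lambda$ is arbitrary, no $\tau$ exists. **Q.E.D.**

## 3 Comparisons with Other Residuals

In this section $M$ is arbitrary unless stated otherwise, $\bar X\ne\emptyset$, and constants may depend on $q$. We determine exactly when each of several residuals is a global error bound. The residuals $t$ and $v$ below come from [MaR93].

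**Definition 3.1** *With $w:=Mx+q$, let*

$$t(x):=\Big\|\Big((-w,-x)_+,\ \sum_i(x_iw_i)_+\Big)\Big\|,\qquad v(x):=\Big\|\Big((-w,-x)_+,\ \sum_i|x_iw_i|\Big)\Big\|.$$

*For $g\in W\cap C$ let $J(g):=\{j\mid g_{j'}>0\}$. We call $g$ a **false direction** if no point of $\bar Z$ vanishes on $J(g)$.*

Clearly $s\le t\le v$. The elements of $W\cap C$ are the vectors $(d,Md)$ where $d$ solves LCP$(M,0)$. Such a $g$ is false exactly when $\bar Z$ contains no set $\{\bar z+\lambda g\mid\lambda\ge0\}$.

Part (i) of the next theorem is a form of the known criterion of [Gow96] and [LuT97], and is included for comparison. The use of recession directions is taken from that work.

**Theorem 3.1** *Let $\bar X\ne\emptyset$. Each of the following residuals fails to be a global error bound if and only if the stated objects exist.*

1. *(i) For $r$: a false direction $g$.*
2. *(ii) For $r+t$: a false direction $g$ and a point $y\in Z$ with $y_{J(g)}\le0$.*
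3. *(iii) For $r+v$: a false direction $g$ and a point $y\in Z$ with $y_{J(g)}=0$.*
4. *(iv) For $r+\rho$: a false direction $g$ and a point $y\in F$ with $y_{J(g)}=0$.*

**Proof.** Let $g$ be false, so that $g\neq0$. Every point of $\bar Z$ is positive at some index of $J(g)$, and hence zero at some index in the support of $g$. Therefore

$$D(x)\ge\min\{z_j(x)\mid g_j>0\}\qquad\text{for all }x. \tag{9}$$

Take $y$ as in the statement, or any $y\in Z$ in case (i). Consider the points with $z(x)=y+\lambda g$ as $\lambda\to\infty$. By (9), $D(x)\to\infty$. Since $\lambda g\in C$, both $r(x)$ and $\|(-z(x))_+\|$ are at most $\|y\|$. Furthermore

$$z_j(x)z_{j'}(x)=y_jy_{j'}+\lambda(g_jy_{j'}+g_{j'}y_j).$$

So $t(x)$ stays bounded in case (ii), and $v(x)$ stays bounded in cases (iii) and (iv). In case (iv), $z_j(x)>\|y\|$ implies $g_j>0$ and so $y_{j'}=0$. Taking $u=y$ gives $\rho(x)\le\|y\|$. In each case the residual is not a global error bound.

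Conversely, let $e$ be one of the four residuals, and suppose that $D(x^k)>k\,e(x^k)$ for $k=1,2,\dots$. Put $z^k:=z(x^k)$ and $e_k:=e(x^k)$. Since $r$ is a local error bound and $e\ge r$, there is an $\epsilon>0$ with $e_k\ge\epsilon$ for all large $k$. Also $z_j^k\ge-e_k$ for all $j$. Passing to a subsequence, we find an index set $L$ such that $z^k_j/e_k\to\infty$ for $j\in L$, while $z^k_j/e_k$ is bounded for $j\notin L$. The set $L$ contains no pair, because $r(x^k)\le e_k$.

The vectors $(z^k-z(0))/e_k$ lie in $W$ and are bounded outside $L$. They therefore stay within a bounded distance of the subspace $\{g\in W\mid g_j=0\text{ for }j\notin L\}$. Their components in $L$ tend to infinity, so this subspace contains a $g$ that is positive on $L$. Thus $g\in W\cap C$, and $J:=J(g)=\{j'\mid j\in L\}$.

We claim that $g$ is false. Otherwise some $\bar z\in\bar Z$ vanishes on $J$. Extend $J$ to a set $N$ that contains exactly one index of each pair and on which $\bar z$ vanishes. Then $N\cap L=\emptyset$, and $\{z\in F\mid z_N=0\}$ is a nonempty polyhedron contained in $\bar Z$. The point $z^k$ violates its constraints by $O(e_k)$. By Hoffman's theorem [Hof52], the distance to a nonempty polyhedron is at most a constant times the constraint violation. Hence $D(x^k)=O(e_k)$, a contradiction. This proves the claim and settles (i).

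In case (ii), each $j\in L$ satisfies $(z^k_{j'})_+\le e_k/z^k_j\to0$. The polyhedron $\{y_J+b\mid y\in Z,\ b\ge0\}$ contains the vectors $(z^k_J)_+$ and is closed. So it contains $0$, which gives the required $y$.

In case (iii), the same estimate gives $z^k_J\to0$. So the affine set $\{y_J\mid y\in Z\}$ contains $0$.

In case (iv), we have $z^k_j>e_k\ge\rho(x^k)$ for all $j\in L$ when $k$ is large. The point $u\in F$ attaining $\rho(x^k)$ then vanishes on $J$. **Q.E.D.**

**Corollary 3.1** *Let $\bar X\ne\emptyset$, and let $e$ be any of*

$$r,\quad r+s,\quad r+t,\quad r+v,\quad s+s^{1/2},\quad t+t^{1/2},\quad v+v^{1/2}.$$

*If $e$ is a global error bound for LCP$(M,q)$, then so is $r+\rho$, and $r+\rho\le c\,e$ for some constant $c$.*

**Proof.** If $r+\rho$ is not a global error bound, the proof of Theorem 3.1 gives a ray on which $D\to\infty$ while $r$ and $v$ stay bounded. Then $e$ is bounded on this ray and is not a global error bound either. The inequality follows from $r+\rho\le2D\le2\tau e$. **Q.E.D.**

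We can now find the exact range of validity of (2).

**Theorem 3.2** *Let $\bar X\ne\emptyset$. Then $r+s$ is a global error bound for LCP$(M,q)$ if and only if $M$ is positive semidefinite or $r$ is a global error bound. Consequently, $r+s$ is a global error bound for all solvable problems with matrix $M$ if and only if $M$ is positive semidefinite or $M\in R_0$.*

**Proof.** Sufficiency in the first assertion follows from (2) and $s\ge0$.

For necessity, suppose that $r$ is not a global error bound and that $c^TMc<0$ for some $c$. Theorem 3.1 gives a false direction $g=(d,Md)$. Changing the sign of $c$ if necessary and scaling it, we may assume that

$$d^T(M+M^T)c\le0,\qquad c^TMc+q^Td<0.$$

Let $x:=\lambda^2d+\lambda c$. Since $d^TMd=0$,

$$x^T(Mx+q)=\lambda^3d^T(M+M^T)c+\lambda^2(c^TMc+q^Td)+\lambda q^Tc,$$

which is negative for large $\lambda$. Also $z(x)=\lambda^2g+O(\lambda)$ with $g\in C$. Hence $r(x)+s(x)=O(\lambda)$. By (9), however, $D(x)$ is at least a positive multiple of $\lambda^2$ for large $\lambda$. So $r+s$ is not a global error bound.

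The second assertion follows because $r$ is a global error bound for all solvable problems with matrix $M$ exactly when $M\in R_0$ ([MaR93], [LuT97]). **Q.E.D.**

The failure in this proof comes from cancellation among the products $x_i(Mx+q)_i$. The residual $t$ allows no such cancellation, and this is enough for two large nonmonotone classes.

**Definition 3.2** ([Gow89]) *$M$ is **copositive star** if $x^TMx\ge0$ for all $x\ge0$, and $M^Td\le0$ for every solution $d$ of LCP$(M,0)$.*

This class contains the copositive-plus matrices, and hence the positive semidefinite ones.

**Theorem 3.3** *Let $M$ be sufficient or copositive star, and let $\bar X\ne\emptyset$. Then $r+t$ and $r+\rho$ are global error bounds for LCP$(M,q)$.*

**Proof.** By Corollary 3.1 it suffices to treat $r+t$. Let $g=(d,Md)\in W\cap C$ and $J:=J(g)$, and let $y\in Z$ satisfy $y_J\le0$. By Theorem 3.1 we must show that $g$ is not false. Fix $\bar z=(\bar x,\bar w)\in\bar Z$.

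*Case 1: $M$ is sufficient.* By Väliaho's theorem [Väl96], there is a $\kappa\ge0$ such that

$$\sum_{i\le n}f_if_{i'}+4\kappa\sum_{i\le n}(f_if_{i'})_+\ge0\qquad\text{for all }f\in W. \tag{10}$$

For $f:=\lambda g+y-\bar z$ we have $f_if_{i'}=c_i-\lambda b_i$, where $c_i$ does not depend on $\lambda$ and

$$b_i:=g_i(\bar z-y)_{i'}+g_{i'}(\bar z-y)_i\ge0.$$

The second sum in (10) stays bounded as $\lambda\to\infty$, so every $b_i$ is zero. Hence $\bar z_J=y_J\le0$, which gives $\bar z_J=0$.

*Case 2: $M$ is copositive star.* Let $\gamma$ be the support of $Md$ and let $\sigma$ be its complement in $\{1,\dots,n\}$. Since $d$ minimizes $x^TMx$ over $x\ge0$, we have $(M+M^T)d\ge0$. Thus $0\le-M^Td\le Md$, and

$$(Md)_\sigma=(M^Td)_\sigma=0. \tag{11}$$

Every solution $c$ of LCP$(M,0)$ satisfies

$$q^Tc=c^T\bar w-(M^Tc)^T\bar x\ge0. \tag{12}$$

Write $y=(x^0,w^0)$. Then $x^0_\gamma\le0$, and $w^0\le0$ on the support of $d$. So $q^Td=d^Tw^0-(M^Td)^Tx^0\le0$, and (12) gives $q^Td=0$.

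Now take any $c$ with $c_\gamma=0$, and put $c^\lambda:=c+\lambda d$. By (11) and $q^Td=0$,

$$(c^\lambda)^TMc^\lambda=c^TMc,\qquad q^Tc^\lambda=q^Tc,\qquad (Mc^\lambda)_\sigma=M_{\sigma\sigma}c_\sigma, \tag{13}$$

while each component of $(Mc^\lambda)_\gamma$ tends to $+\infty$ with $\lambda$.

If $c_\sigma$ solves LCP$(M_{\sigma\sigma},0)$, it follows that $c^\lambda$ solves LCP$(M,0)$ for large $\lambda$. Then $q_\sigma^Tc_\sigma\ge0$ by (12). An LCP with a copositive matrix is solvable if its constant vector has nonnegative scalar product with every solution of the homogeneous problem ([CoPS92], Theorem 3.8.6). So LCP$(M_{\sigma\sigma},q_\sigma)$ has a solution. Taking this solution as $c_\sigma$, we see from (13) that $c^\lambda$ solves LCP$(M,q)$ for all large $\lambda$. Hence $g$ is not false. **Q.E.D.**

**Remark 3.1** The residuals $r+s$, $r+t$ and $r+\rho$ have different ranges of validity. Consider

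$$M_1=\begin{bmatrix}0&1\\-2&0\end{bmatrix},\quad M_2=\begin{bmatrix}0&0\\1&1\end{bmatrix},\quad M_3=\begin{bmatrix}1&1&-1\\1&1&-1\\0&0&0\end{bmatrix},\quad M_4=\begin{bmatrix}0&-1\\0&1\end{bmatrix}.$$

The matrix $M_1$ is sufficient and $M_2$ is copositive star. Neither is positive semidefinite or in $R_0$. For both, $r+t$ is a global error bound for every solvable problem, while $r+s$ fails for some $q$.

The matrix $M_3$ is row sufficient, because $M_3^Ty=(y_1+y_2)(1,1,-1)$ and the first two products $y_i(M_3^Ty)_i$ sum to $(y_1+y_2)^2$. For $q=(-1,0,0)$, the point $(1,0,0)$ is a solution. Since $w_2=w_1+1$, every solution has $x_2=0$. At $x=(0,\lambda,\lambda)$ we have $r(x)=v(x)=1$ and $D(x)\ge\lambda$. So none of the residuals listed in Corollary 3.1 covers all row sufficient matrices.

Finally, $r+\rho$ does not cover all matrices. For $M_4$ and $q=(1,1)$, an example from [MaR93], the only solution is $0$. At the feasible points $x=(\lambda,1)$ we have $r(x)=1$ and $\rho(x)\le2$.

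**Remark 3.2** Section 3 of the report [MaR93] leaves open whether $v+v^{1/2}$ is a global error bound for symmetric indefinite $M$. It need not be. Let

$$M=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\0\\-1\end{bmatrix}.$$

Then $\bar X=\{(0,x_2,0)\mid x_2\ge1\}$. At $x=(\lambda,0,0)$ with $\lambda>0$ we have $v(x)=1$ and $D(x)\ge\lambda$.

## 4 Conclusion

Table 1 shows what holds for all solvable problems in each matrix class. "Local" means that the residual is always a local error bound but fails to be global for some problem in the class. "Uniform" means global with a constant depending only on $M$. Bold entries are given by Theorems 2.1 and 3.3.

**Table 1.** Local, Global and Uniform Error Bounds by Matrix Class

| $M$ | $r$ | $r+s$ | $r+t$ | $r+\rho$ |
|---|---|---|---|---|
| arbitrary | local | local | local | local |
| row sufficient | local | local | local | **uniform** |
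| sufficient | local | local | **global** | **uniform** |
| copositive star | local | local | **global** | **global** |
| positive semidefinite | local | global | global | **uniform** |
| $R_0$ | global | global | global | global |

The residual $r+\rho$ never exceeds $2D$, and it is a global error bound whenever any other residual in the table is one. If linear feasibility tests are to be avoided, $r+t$ costs essentially the same as $r+s$ and covers the sufficient and copositive star classes as well.
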